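\documentclass[11pt]{amsart}

\usepackage[margin=0.85in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dpr}{d_{\mathrm{pr}}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\T}{\mathsf T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Stable selection of ill-conditioned row submatrices]{A quasi-polynomial threshold for the stable selection of\\ ill-conditioned row submatrices of random matrices}
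\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A\in\R^{N\times m}$ have i.i.d.\ centered subgaussian entries with a bounded density, where $N/m\to\gamma>1$. Some square row submatrix of $A$ is known to have an exponentially small least singular value. We ask how small a value can be exhibited by an algorithm whose output, a nearly annihilated unit vector, typically moves by at most $L\delta$ when Gaussian noise of size $\delta$ is added to $A$, for every $\delta\le1$. We prove that for $L\ge m$ no such algorithm goes below
\[
\exp\left(-C\min\left\{m,\ \frac{\log m\,\log L}{\log(1+\log L/\log m)}\right\}\right),
\]
whatever its running time. For Gaussian entries this is optimal up to the constant $C$, for every $L$ above a fixed power of $m$. When $L$ is a sufficiently large power of $m$, the threshold is $m^{-\Theta(\log m)}$ for all the entry laws considered, and a polynomial-time algorithm attains it. In particular, at the real phase-retrieval threshold $N=2m-1$, where the Balan--Wang parameter is $4^{-m+o(m)}$, any such certificate of exponential instability must be exponentially sensitive to the measurement matrix.
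\end{abstract}

\maketitle

\section{Introduction}

For a matrix $A\in\R^{N\times m}$ with $N>m$, write $A_I$ for the submatrix with row set $I$, and put
\[
M_m(A):=\min_{I\subset[N],\,|I|=m}\smin(A_I).
\]
For random matrices with $N/m\to\gamma>1$, the size of this quantity is known:
\begin{equation}\label{eq:known}
\frac1m\log M_m(A)\xrightarrow{\Pp}-h(\gamma),
\qquad h(\gamma):=\gamma\log\gamma-(\gamma-1)\log(\gamma-1).
\end{equation}
This is due to Shmalo \cite{Shmalo} for Gaussian entries, and to Yang, Wen and Shmalo \cite{YWS} for subgaussian entries with a bounded density. H\"aggblom \cite{Haggblom} found the exact order in the Gaussian case $N=2m-1$. Wen, H\"aggblom and Yang \cite{WHY} treated submatrices with surplus rows.

These proofs use second moments over exponentially many row sets, and they do not say how to find a bad one. In applications the difference matters. A bad row set is an erasure pattern that defeats a frame \cite{FM}, or it yields two signals that phaseless measurements barely separate \cite{BW}, and an adversary has to produce it. Detecting singular square submatrices is hard in the worst case \cite{ACM}, but that gives no information about random inputs. We determine what can be found by algorithms that are stable under perturbations of the input. Stability is the usual setting for unconditional lower bounds in random optimization; see \cite{GJW,GK,HSLip}.

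Throughout, $\xi$ is a centered subgaussian random variable with variance one and a density bounded by $K$. The matrix $A\in\R^{N\times m}$ has independent entries distributed as $\xi$, and $N=N_m$ satisfies $N/m\to\gamma>1$.

A small singular value can be witnessed from either side. A \emph{right certificate} is a unit vector $x\in\R^m$. A \emph{left certificate} is a unit vector $x\in\R^N$ with at most $m$ nonzero coordinates. Their \emph{values} are, respectively,
\[
\val_A(x):=\min_{|I|=m}\|A_Ix\|_2
\qquad\text{and}\qquad
\val_A(x):=\|A^\T x\|_2 .
\]
For either kind, the least possible value is $M_m(A)$, and a certificate immediately gives a set $I$ with $\smin(A_I)\le\val_A(x)$.

A \emph{selector} $\cX$ is a measurable rule that assigns a certificate of one fixed kind to every $N\times m$ matrix. It may use a random seed independent of its input. Let $G$ be an independent $N\times m$ standard Gaussian matrix, and let $\dpr(x,y):=\min\{\|x-y\|_2,\|x+y\|_2\}$. We call $\cX$ \emph{$(L,\rho)$-stable} if
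\begin{equation}\label{eq:stable}
\Pp\bigl\{\dpr\bigl(\cX(A),\cX(A+\delta G)\bigr)>L\delta\bigr\}\le\rho
\qquad\text{for every }0<\delta\le1,
\end{equation}
where both evaluations use the same seed. No continuity is required, and the running time is unrestricted. For $L\ge m$, set
\begin{equation}\label{eq:Lambda}
\Lambda(m,L):=\min\left\{m,\ \frac{\log m\,\log L}{\log(1+\log L/\log m)}\right\}.
\end{equation}

\begin{theorem}[Threshold for stable selection]\label{thm:main}
There are constants $C,C_0,c>0$ and a sequence $\varepsilon_m\to0$, depending only on $(N_m)$ and the law of $\xi$, such that the following hold for all sufficiently large $m$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.3em]
\item For every $L\ge m$, every $(L,\rho)$-stable selector of either kind satisfies
\[
\Pp\bigl\{\val_A(\cX(A))\le e^{-C\Lambda(m,L)}\bigr\}\le2\rho+\frac Cm .
\]
\item There is an $(m^{C_0},\varepsilon_m)$-stable left selector that runs in polynomial time and satisfies
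\[
\Pp\bigl\{\val_A(\cX(A))\le m^{-c\log m}\bigr\}\ge1-\varepsilon_m .
\]
\item If $\xi$ is Gaussian, then for every $L\ge m^{C_0}$ there are $(L,\varepsilon_m)$-stable selectors of both kinds with
\[
\Pp\bigl\{\val_A(\cX(A))\le e^{-c\Lambda(m,L)}\bigr\}\ge1-\varepsilon_m .
\]
For $L=m^{C_0}$ they can be chosen to run in polynomial time.
\end{enumerate}
\end{theorem}

Time is counted in arithmetic operations, including rounding and square roots. For fixed $k\ge1$ we have $\Lambda(m,m^k)\asymp\log^2m$. Thus polynomially stable selectors reach $m^{-\Theta(\log m)}$ and no further, although the optimum is $e^{-h(\gamma)m+o(m)}$. In the Gaussian case, \eqref{eq:Lambda} describes the whole transition between these two scales.

\begin{corollary}[Exponential values, Lipschitz maps and polynomials]\label{cor:classes}
The following hold for all sufficiently large $m$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.3em]
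\item Fix $\alpha>0$. If an $(L,1/8)$-stable selector has value at most $e^{-\alpha m}$ with probability at least $1/2$, then $L\ge e^{c\alpha m}$.
\item If $F:\R^{N\times m}\to S^{m-1}$ is $L$-Lipschitz for the Frobenius norm, with $L\ge1$, then
\[
\Pp\bigl\{\val_A(F(A))\le e^{-C\Lambda(m,m^2L)}\bigr\}\le C/m .
\]
\item If $\xi$ is Gaussian and $F:\R^{N\times m}\to\R^m$ is a polynomial map of degree at most $D\ge1$ with $\Ee\|F(A)\|_2^2\le1$, then
\[
\Pp\left\{\|F(A)\|_2\ge\frac1m,\ \ \val_A\left(\frac{F(A)}{\|F(A)\|_2}\right)\le e^{-C\Lambda(m,m^3\sqrt D)}\right\}\le\frac Cm .
\]
\end{enumerate}
\end{corollary}

In part (c), the barrier is quasi-polynomial for every polynomial degree $D=m^k$. This range is large enough to contain all minors of $A$.

\paragraph{Comparison with number partitioning.}
Random number partitioning has a similar gap. For $n$ numbers the optimum is $2^{-n+o(n)}$, while the differencing method of Karmarkar and Karp reaches $n^{-\Theta(\log n)}$ \cite{KK,Yakir}. Gamarnik and K{\i}z{\i}lda\u{g} \cite{GK} proved lower bounds for stable algorithms at nearly exponential scales. Mallarapu and Sellke \cite{MS} showed that algorithms of degree $D$ cannot go below $2^{-\widetilde O(D)}$. Under lattice assumptions, Vafa and Vaikuntanathan \cite{VV} obtained hardness at $2^{-\log^{3+\varepsilon}n}$. In the present problem, an exponent of Karmarkar--Karp type is the unconditional threshold for a stable class. We know of no earlier result of this kind for random row submatrices.

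The proof has four ingredients.
\begin{enumerate}[label=(\roman*),leftmargin=2.3em]
\item We condition on a noisy copy of $A$ and take a union bound only near the certificate computed from that copy. This device comes from \cite{HSStrong,MS}.
\item We record how many coordinates of a certificate, or of its image under $A$, lie below each level, beyond the number that linear algebra can make zero. Stability at one noise scale forces this \emph{excess} to be multiplied across a corresponding window of levels.
\item The excess lies between $1$ and $N$, so it can double only $O(\log m)$ times. For polynomial $L$, each window has logarithmic length $O(\log m)$. The product of these two factors is the exponent $\log^2m$.
\item The matching selectors use independent probe rows, as in \cite{YWS,WHY}, in a least-squares pursuit of the type studied in \cite{Natarajan}. Each decision is made from only as many binary digits of $A$ as that decision needs.
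\end{enumerate}

\subsection{Phase retrieval at the injectivity threshold}

Let $N=2m-1$, the least number of real phaseless measurements that can determine every signal up to sign. For signals $u\ne\pm v$, put
\[
R_A(u,v):=\frac{\bigl\||Au|-|Av|\bigr\|_2}{\min\{\|u-v\|_2,\|u+v\|_2\}} .
\]
If every $m$ rows of $A$ are independent, the infimum of $R_A$ is the Balan--Wang parameter $\omega(A)$, and it equals $M_m(A)$; see \cite{BW,WHY}. Balan and Wang conjectured that $\omega(A)$ is exponentially small for every such matrix with bounded rows; see also \cite[Conjecture~20]{Bandeira}. For our random matrices, \eqref{eq:known} gives $\omega(A)=4^{-m+o_{\Pp}(m)}$.

\begin{corollary}[Finding nearly indistinguishable signals]\label{cor:phase}
Let $N=2m-1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.3em]
\item A polynomial-time algorithm finds, with probability tending to one, signals $u,v$ with $R_A(u,v)\le m^{-c\log m}$.
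\item Fix $k\ge1$. Suppose that a rule produces signals $u\ne\pm v$ such that both vectors $(u\pm v)/\|u\pm v\|_2$ are $(m^k,\rho)$-stable. Then, for a constant $C_k$ and all sufficiently large $m$,
\[
\Pp\{R_A(u,v)\le m^{-C_k\log m}\}\le4\rho+C/m .
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Scope of the results]
We do not prove the Balan--Wang conjecture for deterministic matrices. Corollary~\ref{cor:classes}(a) shows that a construction proving it must yield exponentially sensitive certificates, already on Gaussian inputs. Our lower bounds concern stable selectors and do not cover all polynomial-time algorithms. In the other direction, the selectors in Theorem~\ref{thm:main}(c) are not claimed to be efficient when $L>m^{C_0}$. The constants in the upper and lower exponents do not match.
\end{remark}

Section~\ref{sec:prelim} collects small-ball and delocalization estimates. Section~\ref{sec:geometry} studies the excess of a certificate at one noise scale, and Section~\ref{sec:lower} combines the scales. Section~\ref{sec:upper} constructs the selectors. Section~\ref{sec:conclusion} proves the theorem and its corollaries.

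\section{Preliminaries and conditional anti-concentration}\label{sec:prelim}

Logarithms are natural, $\|\cdot\|$ is the operator norm, and $a_1,\dots,a_N$ are the rows of $A$. Constants $C,c>0$ may change between occurrences. They depend only on $\gamma$ and the law of $\xi$. We always assume that $m$ is sufficiently large, uniformly in $L$ and $\delta$. Almost surely, any $m$ rows of $A$ are linearly independent. Markov's inequality for the squared Frobenius norm gives
\begin{equation}\label{eq:norms}
\Pp\{\|A\|_F>m^2\text{ or }\|G\|_F>m^2\}\le Cm^{-2}.
\end{equation}

We use two published results that also underlie \cite{YWS}.

\begin{theorem}[Rudelson--Vershynin {\cite[Theorem~1.1]{RVdensity}}]\label{thm:RV}
If a random vector has independent coordinates with densities bounded by $K'$, then its orthogonal projection onto any $r$-dimensional subspace has density at most $(CK')^r$, where $C$ is absolute.
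\end{theorem}

\begin{theorem}[Nguyen--Vu {\cite[Theorem~1.4]{NV}}]\label{thm:NV}
Let $u$ be a unit normal to the rows of an $(m-1)\times m$ matrix with independent entries distributed as $\xi$. For every integer $s\ge C\log m$,
\[
\Pp\{\|u\|_\infty\ge\sqrt{s/m}\}\le Cm^2e^{-s/C}.
\]
\end{theorem}

The next estimate is standard; compare \cite[Lemma~3.2]{WHY}.

\begin{lemma}[Tall matrices]\label{lem:tall}
Let $d,r\ge1$, and let $B$ be a $(d+r-1)\times d$ matrix with independent entries whose densities are bounded by $K'$. Let $D_j$ be the distance from column $j$ to the span of the other columns. Then, for $t>0$,
\[
\Pp\{D_j\le t\}\le(CK't)^r,
\qquad
\Pp\{\smin(B)\le t\}\le d\,(CK'\sqrt d\,t)^r .
\]
\end{lemma}

\begin{proof}
Given the other columns, their orthogonal complement almost surely has dimension $r$. A ball of radius $t$ in that space has volume at most $(2t)^r$, so Theorem~\ref{thm:RV} gives the first bound. If $\|Bx\|_2\le t$ for a unit vector $x$, then $|x_j|\ge d^{-1/2}$ for some $j$, and for this $j$ we have $D_j\le\sqrt d\,t$. A union bound gives the second.
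\end{proof}

A noisy observation of $A$ leaves randomness at the scale of the noise.

\begin{lemma}[Conditional densities]\label{lem:posterior}
Let $0<\delta\le1$. With probability at least $1-Cm^{-2}$, the entries of $A$ conditioned on $A+\delta G$ are independent and have densities bounded by $Km^6/\delta$.
\end{lemma}

\begin{proof}
Conditional independence holds because the pairs $(A_{ij},G_{ij})$ are independent. Let $Y$ be one entry of $A+\delta G$, and let $p$ be its density. By Bayes' formula, the conditional density of the corresponding entry of $A$ is at most $K/(\delta p(Y))$. Since $\Ee Y^2\le2$,
\[
\Pp\{p(Y)\le m^{-6}\}\le\Pp\{|Y|>m^2\}+2m^2\cdot m^{-6}\le4m^{-4}.
\]
Take a union bound over the $Nm$ entries.
\end{proof}

\begin{lemma}[Delocalized kernels]\label{lem:kernel}
Let $2\le r\le m^{1/20}$, and let $W$ be the kernel of an $(m-r)\times m$ matrix with independent entries distributed as $\xi$. With probability at least $1-1/m$, every unit vector $u\in W$ satisfies $\|u\|_\infty\le m^{-1/4}$.
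\end{lemma}

\begin{proof}
Fix a realization with $\dim W=r$ for which the conclusion fails, and let $P_W$ be the orthogonal projection onto $W$. Then $\|P_We_j\|_2>m^{-1/4}$ for some $j$. Put $w:=P_We_j/\|P_We_j\|_2$.

Adjoin $r-1$ further independent rows. Let $z\in\R^{r-1}$ list their components along $w$. Let $Z$ be the square matrix of their components in an orthonormal basis of $W\cap w^\perp$. We have $\Ee\|z\|_2^2\le r$. The proof of Lemma~\ref{lem:tall}, applied to the independent rows of $Z$, gives $\Pp\{\smin(Z)\le t\}\le Cr^{3/2}t$. Hence, with conditional probability at least $1/2$,
\[
\|z\|_2\le2\sqrt r,\qquad\smin(Z)\ge cr^{-3/2}.
\]
Write the unit normal to all $m-1$ rows as $u=\alpha w+v$ with $v\in W\cap w^\perp$. Then $Zv=-\alpha z$, so $\|v\|_2\le Cr^2|\alpha|$ and $|\alpha|\ge cr^{-2}$. Consequently,
\[
|u_j|=|\alpha|\,\|P_We_j\|_2\ge cm^{-7/20}.
\]
By Theorem~\ref{thm:NV}, the event $\|u\|_\infty\ge cm^{-7/20}$ has probability at most $Cm^2\exp(-cm^{3/10})$. The failure probability in the lemma is at most twice this.
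\end{proof}

\section{Geometry of predictable certificates}\label{sec:geometry}

We treat the two kinds of certificate together. For a certificate $x$ and a set $Z\subset[N]$, define a vector $y\in\R^N$, an integer $z_0$ and a matrix $B_Z$ by
\[
\begin{array}{llll}
\text{right certificates:}\quad&y:=Ax,\quad&z_0:=m-1,\quad&B_Z:=A_Z,\\[2pt]
\text{left certificates:}&y:=x,&z_0:=N-m-1,\quad&B_Z:=(A_{Z^c})^\T .
\end{array}
\]
In the left case, $B_Z$ is defined only for $Z\ne[N]$. Call $|Z|-z_0$ the \emph{excess} of $Z$. If the excess is $r\ge1$, then in both cases $B_Z$ has size $(d+r-1)\times d$ for some $1\le d\le m$. For $\theta>0$, put
\[
Z_x(\theta):=\{i\in[N]:|y_i|\le\theta\},
\qquad
r_x(\theta):=|Z_x(\theta)|-z_0 .
\]
The function $r_x$ is nondecreasing and is at most $N$.

\begin{lemma}[Level sets are ill conditioned]\label{lem:level}
Suppose that $\|A\|\le m^2$ and $\val_A(x)\le\theta\le1/m$, and let $Z=Z_x(\theta)$. Then $r_x(\theta)\ge1$, the matrix $B_Z$ is defined, and $\smin(B_Z)\le m^3\theta$.
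\end{lemma}

\begin{proof}
For a right certificate, $|Z|\ge m$ and $\|A_Zx\|_2\le\sqrt N\theta$. For a left certificate, $Z$ contains the zero coordinates of $x$, so $|Z|\ge N-m$. Also $\|x_Z\|_2\le\sqrt N\theta\le1/2$. Thus $\|x_{Z^c}\|_2\ge1/2$, while
\[
\|B_Zx_{Z^c}\|_2\le\|A^\T x\|_2+\|A\|\,\|x_Z\|_2\le\theta+m^2\sqrt N\theta\le\tfrac12m^3\theta.\qedhere
\]
\end{proof}

A \emph{$\delta$-predictor} is a unit vector $\widehat x$ that is a measurable function of $A+\delta G$ and of a seed independent of $(A,G)$. The next proposition is the main step in the lower bound.

\begin{proposition}[Growth of the excess]\label{prop:growth}
Let $b\ge2$ be an integer, let $L\ge1$ and $0<\delta\le1$, and set
\[
\theta:=\delta m^{-11}N^{-b-1},\qquad\theta^+:=3m^3L\delta .
\]
Let $\widehat x$ be a $\delta$-predictor. Outside an event of probability at most $C/m$, every certificate $x$ with $\dpr(x,\widehat x)\le L\delta$ and $\val_A(x)\le\theta$ satisfies
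\[
r_x(\theta^+)>b\,r_x(\theta).
\]
\end{proposition}

\begin{proof}
Put $\widehat y:=(A+\delta G)\widehat x$ in the right case and $\widehat y:=\widehat x$ in the left case. With $\tau:=m^3L\delta$, define
\[
\widehat Z:=\{i:|\widehat y_i|\le2\tau\},\qquad\widehat r:=|\widehat Z|-z_0 .
\]
Call $Z\subset\widehat Z$ \emph{admissible} if $B_Z$ is defined and the excess $r$ of $Z$ satisfies $r\ge1$ and $\widehat r\le br$. The admissible family is determined by $A+\delta G$ and the seed. An admissible set of excess $r$ arises by deleting $\widehat r-r$ elements of $\widehat Z$. There are therefore at most $N^{br}$ of them.

Condition on $A+\delta G$ and the seed, and assume the conclusion of Lemma~\ref{lem:posterior}. For an admissible set of excess $r$, Lemma~\ref{lem:tall} bounds the conditional probability that $\smin(B_Z)\le m^3\theta$ by
\[
m\left(\frac{CKm^6}{\delta}\sqrt m\,m^3\theta\right)^r
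\le\left(\frac{m^{11}\theta}{\delta}\right)^r=N^{-(b+1)r}.
\]
The sum over all admissible sets is at most $\sum_{r\ge1}N^{-r}\le2/N$. Together with \eqref{eq:norms}, this shows that outside an event of probability at most $C/m$,
\begin{equation}\label{eq:admissible}
\|A\|,\|G\|\le m^2,
\qquad
\smin(B_Z)>m^3\theta\quad\text{for every admissible }Z.
\end{equation}

Assume \eqref{eq:admissible}, and let $x$ be as in the statement. After changing the sign of $x$ if necessary, we have
\[
\|y-\widehat y\|_\infty\le m^2L\delta+m^2\delta\le\tau .
\]
Since $\theta\le\tau$ and $\theta^+=3\tau$, it follows that $Z_x(\theta)\subset\widehat Z\subset Z_x(\theta^+)$. By Lemma~\ref{lem:level} and \eqref{eq:admissible}, the set $Z_x(\theta)$ has positive excess but is not admissible. Hence $b\,r_x(\theta)<\widehat r\le r_x(\theta^+)$.
\end{proof}

\section{Lower bound for stable selectors}\label{sec:lower}

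We prove a version of Theorem~\ref{thm:main}(a) that allows arbitrary predictors.

\begin{proposition}[No predictable certificate is much better]\label{prop:lower}
There is a constant $C_1$ with the following property. Let $L\ge m$, let $x$ be a random certificate of one fixed kind, and let $\cE$ be an event on which $\val_A(x)\le e^{-C_1\Lambda(m,L)}$. Suppose that for every $0<\delta\le1$ there is a $\delta$-predictor $\widehat x_\delta$ with
\[
\Pp\bigl(\cE\cap\{\dpr(x,\widehat x_\delta)>L\delta\}\bigr)\le\rho .
\]
Then $\Pp(\cE)\le2\rho+C/m$.
\end{proposition}

\begin{proof}
Suppose first that $\Lambda(m,L)=m$. Lemma~\ref{lem:tall} with $r=1$ gives
\[
\Pp(\cE)\le\Pp\{M_m(A)\le e^{-C_1m}\}\le C2^Nm^{3/2}e^{-C_1m}\le1/m
\]
when $C_1$ is large.

Otherwise $\beta:=\log L/\log m$ lies in $[1,m]$. Set
\[
b:=\lceil1+\beta\rceil,\qquad
Q:=3m^{14}LN^{b+1},\qquad
J:=2\left\lfloor\frac{\log N}{\log b}\right\rfloor+2 .
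\]
Then $\log Q\le C\log L$ and $J\le C\log m/\log(1+\beta)$. We may therefore choose $C_1$ so that $Q^{-J}\ge e^{-C_1\Lambda(m,L)}$. Put
\[
\theta_j:=Q^{-j}\quad(0\le j\le J),
\qquad
\delta_j:=\frac{\theta_{j-1}}{3m^3L}\quad(1\le j\le J).
\]
For $\delta=\delta_j$, the levels $\theta$ and $\theta^+$ in Proposition~\ref{prop:growth} are exactly $\theta_j$ and $\theta_{j-1}$.

Let $\cE_j$ be the intersection of $\cE$ with the event $r_x(\theta_{j-1})\le b\,r_x(\theta_j)$. On $\cE$ we have $\val_A(x)\le\theta_j$. Thus Proposition~\ref{prop:growth}, applied with $\widehat x_{\delta_j}$, gives
\[
\Pp(\cE_j)\le\rho+C/m .
\]
On the other hand, on $\cE$,
\[
1\le r_x(\theta_J)\le r_x(\theta_{J-1})\le\dots\le r_x(\theta_0)\le N .
\]
At most $\log N/\log b<J/2$ of the successive ratios can exceed $b$. Hence at least $J/2$ of the events $\cE_j$ occur whenever $\cE$ does, and
\[
\Pp(\cE)\le\frac2J\sum_{j=1}^J\Pp(\cE_j)\le2\rho+\frac Cm.\qedhere
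\]
\end{proof}

\section{Selectors that attain the bound}\label{sec:upper}

We approximate the first row by a combination of other rows, while keeping those other rows well conditioned. For an $N\times m$ matrix $B$ and a set $S\subset\{2,\dots,N\}$ with $|S|<m$, let $\eta_B(S)$ be the distance from the first row of $B$ to the row space of $B_S$. Put
\[
\Psi_B(S):=1+\tr\bigl[(B_SB_S^\T)^{-1}\bigr],
\]
with the value $\infty$ if the rows are dependent. This potential is common in subset selection; see, for example, \cite{Osinsky}. We call $m-|S|$ the \emph{corank} of $S$, and we omit the subscript when $B=A$.

Let $W:=\ker A_S$, and let $T$ be a set of further rows with $|S\cup T|<m$. Write $Y:=A_TP_W$ and $U:=A_TA_S^\T(A_SA_S^\T)^{-1}$. Block inversion of the Gram matrix gives
\begin{equation}\label{eq:update}
\Psi(S\cup T)=\Psi(S)+\tr\bigl[(YY^\T)^{-1}(I+UU^\T)\bigr].
\end{equation}
If $S$ has corank $r$ and $S\cup T$ has corank $r'$, call $T$ \emph{useful} for $S$ when
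\begin{equation}\label{eq:useful}
\eta(S\cup T)\le e^{-g(r,r')}\eta(S),
\qquad
\Psi(S\cup T)\le\Bigl(\frac r{r'}\Bigr)^{16}\Psi(S),
\qquad
g(r,r'):=\frac{(r-r')\log m}{30r'} .
\end{equation}

\subsection{Useful probes}

A \emph{group} is a set of $n:=\lfloor m^{9/10}\rfloor$ rows. In the next two lemmas, the rows indexed by $\{1\}\cup S$ are fixed and linearly independent. The groups consist of new independent random rows.

\begin{lemma}[One probe]\label{lem:one}
Suppose that $S$ has corank $r$ with $\log^2m\le r\le m^{1/20}$, and that every unit vector in $W$ has supremum norm at most $m^{-1/4}$. With probability at least $1-m^{-1/2}$, a group contains a row that is useful for $S$.
\end{lemma}

\begin{proof}
Let $X=(\xi_1,\dots,\xi_m)$ be one probe. Put
\[
u:=\frac{P_Wa_1}{\|P_Wa_1\|_2},\qquad V:=\langle X,u\rangle,\qquad t:=\sqrt{(\log m)/5}.
\]
Choose a smooth function $\varphi$ with $\1_{[t+1,\infty)}\le\varphi\le\1_{[t,\infty)}$ whose first three derivatives are bounded by an absolute constant. The standard normal tail at $t+1$ is $m^{-1/10-o(1)}$. The Berry--Esseen error for $V$ is at most $C\|u\|_\infty\le Cm^{-1/4}$. Hence
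\[
\pi:=\Ee\varphi(V)\ge m^{-1/9}.
\]

We claim that every unit vector $v\perp u$ satisfies
\begin{equation}\label{eq:decorrelate}
\Ee\bigl[\langle X,v\rangle^2\varphi(V)\bigr]\le\pi+C\|u\|_\infty\le2\pi .
\end{equation}
Removing one summand from $V$ shows that $\Ee[\xi_i^2\varphi(V)]=\pi+O(|u_i|)$. For $i\ne j$, put $V':=V-u_i\xi_i-u_j\xi_j$. By independence and centering,
\[
\Ee[\xi_i\xi_j\varphi(V)]
=\Ee\Bigl[\xi_i\xi_j\bigl(\varphi(V)-\varphi(V'+u_i\xi_i)-\varphi(V'+u_j\xi_j)+\varphi(V')\bigr)\Bigr].
\]
The mixed difference equals $u_iu_j\xi_i\xi_j\bigl(\varphi''(V')+O(|u_i\xi_i|+|u_j\xi_j|)\bigr)$. Therefore
\[
\Ee[\xi_i\xi_j\varphi(V)]=u_iu_j\,\Ee\varphi''(V)+O(|u_iu_j|\,\|u\|_\infty).
\]
Multiply by $v_iv_j$ and sum. Since $\sum_{i\ne j}v_iv_ju_iu_j=-\sum_iv_i^2u_i^2$ and $\sum_{i,j}|v_iv_ju_iu_j|\le1$, we obtain \eqref{eq:decorrelate}.

For the single probe $X$, we have $\|U\|_2^2=\sum_k\sigma_k^{-2}\langle X,v_k\rangle^2$. Here $\sigma_k$ are the singular values of $A_S$, and the corresponding right singular vectors $v_k$ are orthogonal to $u$. By \eqref{eq:decorrelate} and Markov's inequality,
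\[
\Ee\bigl[\varphi(V)\1_{\{\|U\|_2^2>8(\Psi(S)-1)\}}\bigr]\le\pi/4 .
\]
The Hanson--Wright inequality \cite{RVHW} gives $\Pp\{|\,\|P_WX\|_2^2-r|>r/2\}\le2e^{-cr}\le\pi/4$. Thus, with probability at least $\pi/2$,
\[
V\ge t,\qquad r/2\le\|P_WX\|_2^2\le2r,\qquad\|U\|_2^2\le8(\Psi(S)-1).
\]
On this event, adding $X$ multiplies $\eta^2$ by
\[
1-\frac{V^2}{\|P_WX\|_2^2}\le\exp\left(-\frac{\log m}{10r}\right).
\]
By \eqref{eq:update}, it multiplies $\Psi$ by at most $1+16/r$. So $X$ is useful. All $n$ probes fail with probability at most $e^{-n\pi/2}\le m^{-1/2}$.
\end{proof}

\begin{lemma}[A block of Gaussian probes]\label{lem:block}
Let $\xi$ be Gaussian. Suppose that $S$ has corank $r\le m^{1/20}$, let $2\le r'\le r/8$, and put $s:=r-r'$. With probability at least $1-m^{-1/2}$, one can choose one row from each of $s$ groups so as to obtain a set that is useful for $S$.
\end{lemma}

\begin{proof}
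Put $t:=m^{-s/(10r')}$. Then $t\le e^{-g(r,r')}$ and $t\le m^{-7/10}$. For each of the $n^s$ choices $T$, let $E_T$ be the event that $\eta(S\cup T)\le t\,\eta(S)$ and that the second inequality in \eqref{eq:useful} holds. Write $p:=\Pp(E_T)$.

In an orthonormal basis of $W$, the matrix $Y$ is an $s\times r$ standard Gaussian matrix. Its row space is uniformly distributed and independent of $(YY^\T,U)$. By \eqref{eq:update}, the two conditions defining $E_T$ are therefore independent. We have $\Ee(YY^\T)^{-1}=I/(r'-1)$ and $\Ee UU^\T=(\Psi(S)-1)I$. So the expected increase of $\Psi$ is at most $2s\Psi(S)/r'$. Since $1+4s/r'\le(r/r')^{16}$, the second condition has probability at least $1/2$.

The ratio $\eta(S\cup T)^2/\eta(S)^2$ has the law $\operatorname{Beta}(r'/2,s/2)$. For $k\ge2$, define
\[
F_k(z):=\Pp\{\operatorname{Beta}(r'/2,k/2)\le z^2\},
\qquad
\kappa_k:=\frac2{r'\,\mathrm B(r'/2,k/2)} .
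\]
The constants $\kappa_k$ increase with $k$, and $\kappa_2=1$. The beta density gives $F_k(z)\le\kappa_kz^{r'}$ for all $z>0$. It also gives $F_s(t)\ge(1-t^2)^{s/2}\kappa_st^{r'}\ge\frac12\kappa_st^{r'}$. Hence
\begin{equation}\label{eq:first}
p\ge\tfrac14\kappa_st^{r'}\ge\tfrac14m^{-s/10}.
\end{equation}

Suppose that $T$ and $T'$ share exactly $j$ rows. If $j=0$, then $E_T$ and $E_{T'}$ are independent. If $1\le j\le s/2$, condition on the shared rows and put
\[
\zeta:=\frac{\eta(S\cup(T\cap T'))^2}{\eta(S)^2}\sim\operatorname{Beta}\Bigl(\frac{r-j}2,\frac j2\Bigr).
\]
The two events are conditionally independent. Each has conditional probability at most $F_{s-j}(t/\sqrt\zeta)\le4p\,\zeta^{-r'/2}$. Since $(r-j)/2\ge2r'$,
\[
\Ee\zeta^{-r'}=\prod_{i=1}^{r'}\frac{r/2-i}{(r-j)/2-i}\le\Bigl(1+\frac j{2r'}\Bigr)^{r'}\le e^{j/2}.
\]
Thus $\Pp(E_T\cap E_{T'})\le16e^{j/2}p^2$. If $j>s/2$, then \eqref{eq:first} gives $\Pp(E_T\cap E_{T'})\le p\le4m^{j/5}p^2$. For every $j\ge1$, the joint probability is therefore at most $m^{j/4}p^2$.

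The proportion of pairs sharing exactly $j$ rows is at most $\binom sjn^{-j}\le(2m^{-17/20})^j$. Chebyshev's inequality now gives
\[
\Pp\{\text{no }E_T\text{ occurs}\}\le\sum_{j\ge1}(2m^{-3/5})^j\le m^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Selection with increasing precision}

A \emph{schedule} is a sequence of coranks $r_0>r_1>\dots>r_J$. Write $g_i:=g(r_{i-1},r_i)$ and $g_*:=\max_ig_i$. We use two types of schedule.

The \emph{greedy schedule} descends in steps of one from $r_0=\lfloor m^{1/20}\rfloor$ to $r_J=\lceil\log^2m\rceil$. It satisfies
\begin{equation}\label{eq:greedy}
\sum_ig_i=\Bigl(\frac1{600}+o(1)\Bigr)\log^2m,\qquad g_*\le1 .
\end{equation}
For an integer $8\le b\le m^{1/50}$, the \emph{block schedule} is $r_i=2b^{J-i}$, where $J=\lfloor\log(m^{1/20}/2)/\log b\rfloor$. It satisfies
\begin{equation}\label{eq:blocks}
\sum_ig_i\ge\frac{c\,b\log^2m}{\log b},\qquad e^{g_*}\le m^{b/30}.
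\end{equation}

Given either schedule, define the targets
\[
\eta_i:=m\exp\Bigl(-\frac12\sum_{k=1}^ig_k\Bigr),
\qquad
\Psi_i:=m^2\Bigl(\frac{r_0}{r_i}\Bigr)^{17}\le m^{57/20}
\qquad(0\le i\le J).
\]
Let $\Delta_i$ be the power of two in $(\frac12m^{-10}\eta_i,\,m^{-10}\eta_i]$. Let $A^{(i)}$ be obtained by rounding every entry of $A$ down to $\Delta_i\mathbb Z$. Then $A^{(i)}$ determines all the earlier roundings, and
\begin{equation}\label{eq:round}
\|A-A^{(i)}\|\le m^{-8}\eta_i,
\qquad
\|A^{(i)}-A^{(i-1)}\|\le m^{-8}\eta_{i-1}.
\end{equation}
Say that $S$ \emph{passes test $i$} if $\eta_{A^{(i)}}(S)\le\eta_i$ and $\Psi_{A^{(i)}}(S)\le\Psi_i$.

Reserve $r_0$ disjoint groups among the last $N-m$ rows. This is possible because $r_0n\le m^{19/20}$. The selector works as follows.
\begin{enumerate}[label=(\arabic*),leftmargin=2.3em]
\item Put $S_0:=\{2,\dots,m-r_0+1\}$. If the first row of $A^{(0)}$ has norm greater than $m$, or if $S_0$ fails test $0$, output $e_1$.
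\item At stage $i=1,\dots,J$, take $r_{i-1}-r_i$ unused groups. Among the sets $T$ containing one row from each, find the first in a fixed order for which $S_{i-1}\cup T$ passes test $i$. Call this union $S_i$. If there is none, stop.
\item For each completed stage $i\ge0$, let $w^{(i)}$ minimize $\|(A^{(i)})^\T w\|_2$ over vectors supported on $\{1\}\cup S_i$ with $w_1=1$. Output the last of these vectors, divided by its norm.
\end{enumerate}
The output is a left certificate. With the greedy schedule, each stage examines at most $n$ sets, so the running time is polynomial.

\begin{proposition}[Accuracy and stability]\label{prop:upper}
Use the greedy schedule, or use a block schedule and assume that $\xi$ is Gaussian. The resulting selector $\cX$ has the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.3em]
\item With probability at least $1-m^{-1/3}$, we have $\val_A(\cX(A))\le2\eta_J$.
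\item For each $\delta>0$, with probability at least $1-C/m$, every matrix $A'$ with $\max_{k,l}|A'_{kl}-A_{kl}|\le\delta$ satisfies
\[
\|\cX(A')-\cX(A)\|_2\le m^{17}e^{g_*}\delta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with a perturbation estimate. Suppose that $\Psi_B(S)\le m^3$, that the first row of $B$ has norm at most $2m$, and that $\|B-B'\|\le\epsilon\le m^{-6}$. All singular values of $B_S$ are at least $m^{-3/2}$. Hence the minimizing vector $w$ for $(B,S)$ has norm at most $m^3$. Since singular values move by at most $\epsilon$,
\begin{equation}\label{eq:perturb}
\Psi_{B'}(S)\le(1+1/m)\Psi_B(S),
\qquad
\eta_{B'}(S)\le\|B'^\T w\|_2\le\eta_B(S)+m^3\epsilon .
\end{equation}

(a) With probability at least $1-4/m$, we have $\|a_1\|_2\le m/2$. The quantity $\Psi(S_0)-1$ is the sum of the inverse squared distances from each row of $A_{S_0}$ to the span of the others. As $r_0\ge8$, Lemma~\ref{lem:tall} shows that all these distances exceed $m^{-1/4}$ with probability at least $1-1/m$. On these events $\Psi(S_0)\le1+m^{3/2}$, and the initial test is passed by \eqref{eq:round} and \eqref{eq:perturb}. For the greedy schedule, we also assume the conclusion of Lemma~\ref{lem:kernel} for $\ker A_{S_0}$. This space contains all the later kernels.

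Suppose that stage $i-1$ has been completed. By \eqref{eq:round} and \eqref{eq:perturb},
\[
\eta(S_{i-1})\le(1+1/m)\eta_{i-1},
\qquad
\Psi(S_{i-1})\le(1+1/m)\Psi_{i-1}.
\]
The decisions made so far do not involve the unused groups. Condition on all the other rows. By Lemma~\ref{lem:one} or Lemma~\ref{lem:block}, a useful set $T$ is available with probability at least $1-m^{-1/2}$. For $S:=S_{i-1}\cup T$, another use of \eqref{eq:perturb} gives
\[
\eta_{A^{(i)}}(S)\le\bigl((1+1/m)e^{-g_i/2}+m^{-5}\bigr)\eta_i,
\qquad
\Psi_{A^{(i)}}(S)\le(1+1/m)^2\frac{r_i}{r_{i-1}}\Psi_i .
\]
Both $g_i$ and $1-r_i/r_{i-1}$ are at least $m^{-1/20}$. Thus $S$ passes test $i$, and stage $i$ is completed.

There are at most $m^{1/20}$ stages, so all of them are completed with probability at least $1-m^{-1/3}$. In that case $\|A^\T w^{(J)}\|_2\le2\eta_J$ by \eqref{eq:perturb}, while $\|w^{(J)}\|_2\ge1$.

(b) Consider an arbitrary input on which stage $i\ge1$ is completed. The vector $w^{(i)}-w^{(i-1)}$ is supported on $S_i$. By the two tests, \eqref{eq:round} and \eqref{eq:perturb}, its image under $(A^{(i)})^\T$ has norm at most $3\eta_{i-1}$. Its own norm is therefore at most $3m^{3/2}\eta_{i-1}$. Summing over the later stages, the last vector $w$ of the run satisfies
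\begin{equation}\label{eq:tail}
\|w-w^{(i)}\|_2\le m^2\eta_i
\qquad\text{for every completed stage }i\ge0.
\end{equation}

Next, if $m^4\delta\le\Delta\le1$, then an entry of $A$ lies within $\delta$ of $\Delta\mathbb Z$ with probability at most
\[
\Pp\{|\xi|>m\}+2K\delta(2m/\Delta+3)\le Cm^{-3}.
\]
Consequently,
\begin{equation}\label{eq:grid}
\Pp\{\text{some entry of }A\text{ lies within }\delta\text{ of }\Delta\mathbb Z\}\le C/m .
\end{equation}

Now fix $\delta$. If $\Delta_0<m^4\delta$, then $m^{17}\delta\ge2$ and there is nothing to prove. Otherwise, let $i$ be the largest index with $\Delta_i\ge m^4\delta$. Outside the event in \eqref{eq:grid} for $\Delta=\Delta_i$, every matrix $A'$ as in the statement has the same $i$th rounding as $A$. The two runs then agree through stage $i$.

If the runs have stopped by then, or if $i=J$, the outputs coincide. In the remaining case,
\[
\eta_i\le e^{g_*}\eta_{i+1}\le2e^{g_*}m^{10}\Delta_{i+1}\le2e^{g_*}m^{14}\delta .
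\]
By \eqref{eq:tail}, the last vectors of the two runs differ by at most $4e^{g_*}m^{16}\delta$. Both have norm at least one, so normalizing them does not increase their distance.
\end{proof}

\subsection{Right certificates}

For Gaussian matrices, the passage to a complementary frame converts left certificates into right ones.

\begin{proposition}[Duality]\label{prop:dual}
Let $\xi$ be Gaussian. Take a greedy or block schedule for the dimension $m':=N-m$, with its parameters $\eta_J$ and $g_*$. There is an $(m^Ce^{g_*},o(1))$-stable right selector whose value is at most $4m^4\eta_J$ with probability $1-o(1)$. The error terms are uniform over the schedules. For the greedy schedule, the selector runs in polynomial time.
\end{proposition}

\begin{proof}
The seed consists of two independent $N\times m'$ standard Gaussian matrices $G_1,G_2$. Let $A^+$ be the pseudoinverse of $A$, and put $P:=I-AA^+$. Let $Q$ be the orthonormal factor in the Gram--Schmidt factorization of $PG_1$. Let $R$ be the triangular factor in the Gram--Schmidt factorization of $G_2$.

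By rotational invariance, $Q$ is a uniformly distributed orthonormal $m'$-frame, and it is independent of $R$. Hence $H:=QR$ is an $N\times m'$ standard Gaussian matrix. Its columns span $\ker A^\T$, and $N/m'\to\gamma/(\gamma-1)>1$. Apply the selector of Proposition~\ref{prop:upper} to $H$, and call the result $w$. Output
\[
x:=\frac{A^+w}{\|A^+w\|_2}.
\]
If any step is undefined, output $e_1$.

The singular values of $PG_1$ are those of a square standard Gaussian matrix. By Lemma~\ref{lem:tall} and the argument for \eqref{eq:norms}, the following hold with probability $1-o(1)$: all singular values of $A$, $PG_1$ and $G_2$ lie in $[m^{-2},m^2]$, and $\|G_1\|\le m^2$. We may also assume that $\|H^\T w\|_2\le2\eta_J$. Then
\[
\|Pw\|_2=\|Q^\T w\|_2\le2m^2\eta_J\le\tfrac12,
\qquad
\|A^+w\|_2\ge\frac{\|w-Pw\|_2}{\|A\|}\ge\frac1{2m^2}.
\]
The vector $w$ has at least $m$ zero coordinates, and $AA^+w=w-Pw$. It follows that $\val_A(x)\le4m^4\eta_J$.

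On the same event, the singular value bounds imply that $A\mapsto A^+$ and $A\mapsto H$ are $m^C$-Lipschitz in a ball of radius $m^{-C}$ around the given matrix. Assume also that $\|G\|\le m^2$. For $\delta\le m^{-C-2}$, replacing $A$ by $A+\delta G$ changes $A^+$ and $H$ by at most $m^{C+2}\delta$. Proposition~\ref{prop:upper}(b) covers all perturbations of $H$ of this size simultaneously. Together with the lower bound on $\|A^+w\|_2$, it shows that $x$ changes by at most $m^{C'}e^{g_*}\delta$, outside a further event of probability $O(1/m)$. For larger $\delta$, this bound exceeds $2$ once $C'$ is large.
\end{proof}

\section{Conclusion and applications}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Proposition~\ref{prop:lower} with $x=\cX(A)$ and $\widehat x_\delta=\cX(A+\delta G)$.

For part (b), use the greedy schedule. By \eqref{eq:greedy}, we have $2\eta_J\le m^{-c\log m}$. With probability at least $1-1/m$, all entries of $G$ are at most $m$ in absolute value. So Proposition~\ref{prop:upper} shows that the selector is $(m^{19},C/m)$-stable and has the required value. Combined with Proposition~\ref{prop:dual}, the same schedule proves the polynomial-time assertion in part (c), once $C_0$ is large and $c$ is small.

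For the rest of part (c), put $\beta:=\log L/\log m$. Suppose first that $C_0\le\beta\le m^{1/60}$. Use the block schedule with $b=\lfloor\beta\rfloor$ in Propositions~\ref{prop:upper} and~\ref{prop:dual}. By \eqref{eq:blocks}, the stability constants are at most $m^{C+b/15}$, which is at most $L$ if $C_0$ is large. With probability $1-o(1)$, the values are at most
\[
m^C\exp\left(-\frac{c\,b\log^2m}{\log b}\right)\le e^{-c'\Lambda(m,L)}.
\]

Finally, suppose that $\beta>m^{1/60}$. Then $\Lambda(m,L)\le\min\{m,60\log L\}$. Round $A$ down to the grid of mesh $\Delta:=m^6/L$, and output an optimal certificate of the desired kind for the rounded matrix. By \eqref{eq:known}, with probability $1-o(1)$ its value for $A$ is at most
\[
M_m(A)+2m^2\Delta\le e^{-h(\gamma)m/2}+\frac{2m^8}L\le e^{-c\Lambda(m,L)}.
\]
The event in \eqref{eq:stable} is empty when $L\delta\ge2$. When $L\delta<2$, we have $m^4(m\delta)\le\Delta$. Then \eqref{eq:grid}, with $m\delta$ in place of $\delta$, shows that $A$ and $A+\delta G$ have the same rounding with probability at least $1-C/m$. All error terms above are uniform in $L$.
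\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
(a) We may replace $L$ by $\max\{L,m\}$. Theorem~\ref{thm:main}(a) forces $C\Lambda(m,L)\ge\alpha m$. This is impossible if $\log L/\log m\le\sqrt m$. In the remaining range $\Lambda(m,L)\le2\log L$, and so $\log L\ge c\alpha m$.

(b) By \eqref{eq:norms}, the map $F$ is $(m^2L,Cm^{-2})$-stable. Apply Theorem~\ref{thm:main}(a).

(c) Put $\widehat F:=\Ee[F(A)\mid A+\delta G]$, and let $F=\sum_{k\le D}F_k$ be the Hermite decomposition. Corresponding entries of $A$ and $A+\delta G$ have correlation $(1+\delta^2)^{-1/2}$. Therefore
\[
\Ee\|F(A)-\widehat F\|_2^2=\sum_{k\le D}\bigl(1-(1+\delta^2)^{-k}\bigr)\Ee\|F_k(A)\|_2^2\le D\delta^2 .
\]
Thus $\|F(A)-\widehat F\|_2\le m\sqrt D\,\delta$ outside an event of probability at most $m^{-2}$.

Let $\widehat x_\delta$ be the normalization of $\widehat F$, taken to be $e_1$ if $\widehat F=0$. Whenever $F(A)\ne0$, its distance from $F(A)/\|F(A)\|_2$ is at most $2\|F(A)-\widehat F\|_2/\|F(A)\|_2$. Proposition~\ref{prop:lower} therefore applies to the event in the statement, with $L=m^3\sqrt D$ and $\rho=m^{-2}$.
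\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
For all signals $u,v$,
\begin{equation}\label{eq:phase}
\bigl\||Au|-|Av|\bigr\|_2^2=\sum_{i=1}^{2m-1}\min\bigl\{\langle a_i,u-v\rangle^2,\ \langle a_i,u+v\rangle^2\bigr\}.
\end{equation}

(a) With probability tending to one, Theorem~\ref{thm:main}(b) gives a set $I$ with $\smin(A_I)\le m^{-c\log m}$. Let $x$ be the longest column of $A_I^{-1}$, divided by its norm. Then $\|A_Ix\|_2\le\sqrt m\,\smin(A_I)$. Let $y$ be a unit vector orthogonal to the $m-1$ rows outside $I$. Put $u:=(y+x)/2$ and $v:=(y-x)/2$. Then $u-v=x$ and $u+v=y$, so \eqref{eq:phase} gives $R_A(u,v)\le\|A_Ix\|_2$. The factor $\sqrt m$ is absorbed by decreasing $c$.

(b) One of the two terms in \eqref{eq:phase} attains the minimum for at least $m$ indices. The corresponding vector $(u\pm v)/\|u\pm v\|_2$ is a right certificate of value at most $R_A(u,v)$. Apply Theorem~\ref{thm:main}(a) to each of the two selectors and add the probabilities.
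\end{proof}

\section{Further questions}

The lower bound rests on a bounded integer, the excess, that a stable output must multiply at most scales. Other problems that combine a discrete choice with continuous coefficients may have such a quantity. Sparse regression with a design matrix known to finite precision is a natural candidate.

Three questions remain for row submatrices. The first is the leading constant in front of $\Lambda(m,L)$, including its dependence on $k$ when $L=m^k$. The second is whether Theorem~\ref{thm:main}(c) holds for every bounded-density subgaussian law; rotational invariance was used in Lemma~\ref{lem:block} and Proposition~\ref{prop:dual}. The third is whether an unstable polynomial-time algorithm can go below $m^{-C\log m}$ for every $C$, or whether a reduction in the spirit of \cite{VV} excludes values far below this scale.

\end{document}
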